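# Width in Place of Momentum: Sharp Error Floors for Zero-Order Muon with Coordinate Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

At fixed momentum $\beta$, skewed noise keeps SignSGD and Muon away from stationary points, however small the stepsize. For Muon on $m\times n$ matrices, with $m\ge n$ and noise variance $\sigma^2$, this error floor has order $\nu=\sqrt{(1-\beta)n}\,\sigma$ in the nuclear norm. We ask whether the zero-order method JAGUAR Muon of Petrov et al. (2025) inherits this floor. The method uses a different sample for every entry of its momentum, and we show that orthogonalization then cancels most of the bias.

If no entry carries more than its share of the variance, the worst-case floor is $\Theta(\nu m^{-1/4})$. If the entries are also sub-Gaussian with comparable variances, it is $\widetilde O(\nu/m)$, which is sharp up to logarithms at $\beta=0$. Both results hold for every aspect ratio and allow asymmetric noise with arbitrary correlations between entries. First-order Muon and JAGUAR SignSGD gain nothing from these conditions. With randomly rotated probes, the floor is $\widetilde O(\nu m^{-1/4})$ under bounded total variance alone.

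## 1 Introduction

Adapting one weight matrix of a pre-trained model leads to the problem
$$
f^*:=\inf_{X\in\mathbb R^{m\times n}}\big\{f(X):=\mathbb E_{\xi}[f(X,\xi)]\big\}.
$$
Muon [Jordan et al., 2024] averages stochastic gradients with momentum $\beta$ and steps along the polar factor of the average. When backpropagation does not fit in memory, zero-order (ZO) methods replace derivatives by finite differences of an inexact oracle $\hat f$:
$$
\widetilde\nabla_E f(X,\xi):=\frac{\hat f(X+\tau E,\xi)-\hat f(X-\tau E,\xi)}{2\tau}.\tag{1}
$$

Petrov et al. [2025] use (1) to refresh one entry of the momentum per step. Their JAGUAR SignSGD follows the entrywise sign of the momentum, and their JAGUAR Muon follows its polar factor. The two analyses run in parallel, and both need $\beta\to1$ to remove a term proportional to $\sqrt{1-\beta}\,\sigma$.

These analyses leave one feature of the sampling unused. Distinct entries of the momentum are computed from distinct samples. Their errors are therefore nearly independent, even if every stochastic gradient has rank one. An entrywise sign cannot benefit from this, but a polar factor mixes all the entries. We therefore ask:

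*How accurate is JAGUAR Muon when its momentum is fixed, or switched off?*

## 2 Related Work and Our Contributions

**ZO gradient estimators.** The JAGUAR estimator is due to Veprikov et al. [2024]. Petrov et al. [2025] added momentum and orthogonalization and obtained the floor $O(\sqrt{mn}\,\nu)$. Later work studies subspace versions of ZO Muon [Lang et al., 2026] and stale coordinate estimates [Liang et al., 2026].

**Fixed momentum.** Standard analyses of Muon [Li and Hong, 2025; Kovalev, 2025] bound the distance from the momentum to the gradient, which gives the floor $O(\nu)$. With tuned parameters, Muon has optimal first-order complexity in spectral geometry [Hübler et al., 2026; Zhang and Lin, 2026]. With fixed parameters, sign methods and Muon can fail to converge [Karimireddy et al., 2019; Do et al., 2026; Huang et al., 2026]. Jiang and Xiao [2026] bound the limiting neighborhood through the bias, variance and conditioning of the momentum.

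**The mean of a nonlinear update.** Injected noise reduces the bias of the sign [Chen et al., 2020]. Paquette et al. [2026] study the high-dimensional dynamics of spectral updates in a solvable model. Closest to our question, Xie [2026] shows that under isotropic Gaussian noise the mean polar factor is approximately a multiple of a small gradient. Symmetry rules out a bias in that model. We quantify the bias without symmetry.

*Table 1. Worst-case floors in units of $\nu$. The lower bounds are proved in Theorem 4.*

| Method | Total variance $\le\sigma^2$ | Entry variances $\le\sigma^2/(mn)$ | Regular noise, $\beta=0$ |
|---|---|---|---|
| JAGUAR Muon, bound of Petrov et al. | $O(\sqrt{mn})$ | $O(\sqrt{mn})$ | $O(\sqrt{mn})$ |
| First-order Muon | $\Theta(1)$ | $\Theta(1)$ | $\Theta(1)$ |
| JAGUAR SignSGD | $\Omega(1)$ | $\Omega(1)$ | $\Omega(1)$ |
| **JAGUAR Muon** (Theorems 1, 3) | $\Theta(1)$ | $\Theta(m^{-1/4})$ | $\widetilde\Theta(m^{-1})$ |
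| **With rotated probes** (Theorem 2) | $\widetilde O(m^{-1/4})$ | $\widetilde O(m^{-1/4})$ | $\widetilde O(m^{-1/4})$ |

### 2.1 Our Contributions

- We determine the floor of JAGUAR Muon up to absolute constants, for every momentum and every pair of bounds on the total and entrywise variance (Theorems 1 and 4).
- We give a variant whose floor is polynomially below that of first-order Muon under the assumptions of Petrov et al. alone (Theorem 2).
- For regular noise, we prove the floor $\widetilde O(\nu/m)$, including for square matrices. It is reached at the rate of ZO-SGD, up to a logarithm (Theorem 3 and Corollary 1).

## 3 Main results

### 3.1 Preliminaries

**Notations.** Let $m\ge n\ge2$, $d=mn$, $\alpha=1-\beta\in(0,1]$, $\ell=\log(2m)$ and $\nu=\sqrt{\alpha n}\,\sigma$. We write $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the nuclear, Frobenius and operator norms. If $M=U\Sigma V^\top$ is a compact SVD, then $P(M):=UV^\top$. As in the theory of Petrov et al., orthogonalization is exact.

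Constants $c,C>0$ may change from line to line. They are absolute, except that under Assumption 4 they may depend on $\rho$.

**Assumption 1 (Smoothness).** Each $f(\cdot,\xi)$ is $L(\xi)$-smooth in the Frobenius norm, $\mathbb EL(\xi)^2\le L^2$, and $\delta_0:=f(X^0)-f^*<\infty$.

**Assumption 2 (Variance).** For every $X$, the noise $\zeta(X,\xi):=\nabla f(X,\xi)-\nabla f(X)$ is centered, $\mathbb E\|\zeta\|_F^2\le\sigma^2$, and $\mathbb E\zeta_{ij}^2\le s^2$ for all $i,j$.

**Assumption 3 (Oracle noise).** For every $X$, $\mathbb E|\hat f(X,\xi)-f(X,\xi)|^2\le\Delta^2$.

We may assume $\sigma/\sqrt d\le s\le\sigma$. The choice $s=\sigma$ gives the assumptions of Petrov et al. The entries of $\zeta$ are never assumed independent.

The *floor* of a method on a class of problems with $\Delta=0$ is the supremum over the class of
$$
\limsup_{\gamma,\tau\to0}\ \limsup_{T\to\infty}\ \mathbb E\|\nabla f(X^{N(T)})\|_*,
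$$
where $\gamma$ is the stepsize and $N(T)$ is uniform on $\{0,\dots,T-1\}$.

### 3.2 JAGUAR Muon under Bounded Variance

> **Algorithm 1: JAGUAR Muon** [Petrov et al., 2025]
>
> Set $M^{-1}=0$. For $t=0,1,\dots$:
> 1. Independently draw a sample $\xi^t$ and a uniform index $(i,j)$. Set $E=e_ie_j^\top$.
> 2. Set $M^t=M^{t-1}+\alpha\big(\widetilde\nabla_Ef(X^t,\xi^t)-\langle M^{t-1},E\rangle\big)E$.
> 3. Set $X^{t+1}=X^t-\gamma P(M^t)$.

The usual analysis rests on the inequality
$$
\langle G,P(M)\rangle\ge\|G\|_*-2\|M-G\|_*,\tag{2}
$$
which charges the full size of the noise. Our first lemma replaces it.

**Lemma 1.** *Let $Z\in\mathbb R^{m\times n}$ have independent centered columns with covariances $\preceq s^2I$, and let $\mathbb E\|Z\|_F^2\le\sigma^2$. For every fixed $G$ and every random $D$, possibly dependent on $Z$,*
$$
\mathbb E\langle G,P(G+Z+D)\rangle\ge\frac1{12}\,\frac{\|G\|_*^2}{\|G\|_*+\sqrt n\,\sigma}-3\min\{ns,\sqrt n\,\sigma\}-4\,\mathbb E\|D\|_* .
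$$

**Discussion.** The total variance only shrinks the mean step. The additive loss is at most of order $ns$, which is what noise on $n$ diagonal entries alone can cause.

From now on, let
$$
K:=\Big\lceil \frac{8d\ell}{\alpha}\Big\rceil,\qquad T\ge K,\qquad \mathcal R:=\frac{\delta_0}{\gamma T}+nL\gamma K+\sqrt{nd}\Big(L\tau+\frac\Delta\tau\Big).
$$

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 satisfies*
$$
\mathbb E\|\nabla f(X^{N(T)})\|_*=O\Big[\mathcal R+\sqrt{\nu\mathcal R}+\nu\min\Big\{1,\Big(\frac{ns^2}{\sigma^2}\Big)^{1/4}\Big\}\Big].
$$

For $s=\sigma/\sqrt d$, the last term is $\nu m^{-1/4}$. Noise that is not spread out can be flattened by random signs and a Fourier-type transform, as in Ailon and Chazelle [2009].

Let $F_m,F_n$ be the orthogonal discrete cosine matrices, whose entries are bounded by $\sqrt{2/m}$ and $\sqrt{2/n}$. Every $mK$ steps, starting at $t=0$, draw diagonal matrices $S_1,S_2$ of independent uniform signs. Put $U=S_1F_m$ and $V=S_2F_n$, and use the *rotated probe* $E=Ue_ie_j^\top V^\top$ in Algorithm 1. The signs take $m+n$ bits.

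**Theorem 2.** *Under Assumptions 1–3 with $s=\sigma$, Algorithm 1 with rotated probes satisfies*
$$
\mathbb E\|\nabla f(X^{N(T)})\|_*=O\big[\mathcal R'+\sqrt{\nu\mathcal R'}+\nu\sqrt\ell\,m^{-1/4}\big],\qquad\mathcal R':=\mathcal R+mn^{3/2}L\gamma K.
$$

### 3.3 JAGUAR Muon under Regular Noise

The worst case for Theorem 1 has many noiseless entries. Excluding it lowers the floor much further.

**Assumption 4 (Regular noise).** We have $s=\sigma/\sqrt d$. For some $\rho\in(0,1]$ and all $X,i,j$, we have $\mathbb E\zeta_{ij}^2\ge\rho s^2$ and $\mathbb Ee^{x\zeta_{ij}}\le e^{x^2s^2/2}$ for all real $x$.

**Lemma 2.** *Let $Z$ have independent centered entries satisfying the bounds of Assumption 4. There is $C_0=C_0(\rho)$ with the following property. If $C_0\ell^{3/2}\sigma/m\le\eta\le\sigma/\sqrt n$, then for every fixed $G$ and every random $D$,*
$$
\mathbb E\langle G,P(G+Z+D)\rangle\ge\frac{\sqrt n\,\eta}{\sigma}\big(c\|G\|_F-C\eta\big)-4\,\mathbb E\|D\|_* .
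$$

**Theorem 3.** *Under Assumptions 1–4, for every $\eta$ with $C\ell^{3/2}\sqrt\alpha\,\sigma/m\le\eta\le\sqrt{\alpha/n}\,\sigma$, Algorithm 1 satisfies*
$$
\mathbb E\|\nabla f(X^{N(T)})\|_F=O\Big[\eta+\sqrt{\frac\alpha n}\,\frac{\sigma\mathcal R}{\eta}\Big].
$$
*In particular, its floor is $O(\ell^{3/2}\nu/m)$.*

Substituting the stepsize that minimizes $\mathcal R$ gives the following complexities.

**Corollary 1.** *Let $\Delta=0$, let $\tau$ be sufficiently small, and take $\gamma=\sqrt{\delta_0/(nLKT)}$.*

*If $\varepsilon$ is at least the last term of Theorem 1, then $\mathbb E\|\nabla f(X^{N(T)})\|_*=O(\varepsilon)$ for*
$$
T=O\Big[K+\ell\,\delta_0Ld\Big(\frac n{\alpha\varepsilon^2}+\frac{n^2\sigma^2}{\varepsilon^4}\Big)\Big].
$$
*Under the conditions of Theorem 3, $\mathbb E\|\nabla f(X^{N(T)})\|_F=O(\eta)$ for $T=O[K+\ell\,\delta_0Ld\sigma^2/\eta^4]$.*

**Discussion.** At $\beta=0$, each entry of $M^t$ is a single noisy finite difference, and $M^t$ is at Frobenius distance about $\sigma$ from the gradient. The method nevertheless finds gradients of norm $\widetilde O(\sigma/m)$. Up to the factor $\ell$, it does so at the rate of ZO-SGD [Ghadimi and Lan, 2013]. An analysis based on (2) needs $1-\beta\approx m^{-2}$ to certify the same floor.

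### 3.4 Lower Bounds

**Theorem 4.** *In each case below there is a convex problem satisfying Assumptions 1–3 with $\Delta=0$ on which the following holds. For all sufficiently small $\gamma,\tau$, with probability at least $1/2$, $\|\nabla f(X^t)\|_*\ge cF$ for every $t$.*

*(a) JAGUAR Muon, with any $\beta$, any $s\in[\sigma/\sqrt d,\sigma]$, and $F=\nu\min\{1,(ns^2/\sigma^2)^{1/4}\}$.*

*(b) First-order Muon and JAGUAR SignSGD, with any $\beta$, $s=\sigma/\sqrt d$, and $F=\nu$. For $\beta=0$, the problem can also be chosen to satisfy Assumption 4 with an absolute $\rho$.*

*(c) JAGUAR Muon, with $\beta=0$, Assumption 4 with an absolute $\rho$, and $F=\nu/m$.*

**Discussion.** Parts (a) and (c) show that both powers of $m$ are optimal. By part (b), neither coordinate sampling nor orthogonalization gives the gain alone.

The comparison concerns attainable accuracy at equal momentum and one sample per step. It is not a claim that ZO methods need fewer samples, and linear methods such as ZO-SGD have no floor at all. We do not claim that the logarithms, or the dependence on $\beta$ in Theorem 3, are optimal.

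## Appendix A. Proofs for Bounded Variance

### A.1 Technical Lemmas

For $\lambda>0$, define
$$
Q_\lambda(M):=(MM^\top+\lambda^2I)^{-1/2}M,\qquad e_\lambda(M):=\lambda^2\operatorname{tr}(M^\top M+\lambda^2I)^{-1/2}\le n\lambda .
$$

**Lemma 3.** *Let $0<\theta\le1/2$ and $M=\theta G+Z$. Then*
$$
\langle G,P(G+Z+D)\rangle\ge\langle G,Q_\lambda(M)\rangle-2e_\lambda(M)-4\|D\|_* .
$$

*Proof.* Put $M'=G+Z+D$, $P=P(M')$ and $Q=Q_\lambda(M)$. Both $P$ and $Q$ have operator norm at most one. Hence $\langle M',P-Q\rangle\ge0$ and
$$
\langle M,P-Q\rangle\le\|M\|_*-\langle M,Q\rangle\le e_\lambda(M).
$$
The last step applies $x-x^2/\sqrt{x^2+\lambda^2}\le\lambda^2/\sqrt{x^2+\lambda^2}$ to each singular value. Subtracting gives $\langle(1-\theta)G+D,P-Q\rangle\ge-e_\lambda(M)$, and the claim follows. ∎

The next lemma reduces the algorithm to a matrix with independent entries, by freezing the iterate over a window of $K$ steps. For the analysis, we let the algorithm continue beyond step $T$.

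**Lemma 4.** *Put $G^t=\nabla f(X^t)$. With or without rotated probes, there are decompositions $M^{t+K-1}=G^t+Z^t+D^t$ such that $\mathbb E\|Z^t\|_F^2\le\alpha\sigma^2$ and*
$$
\frac1T\sum_{t<T}\mathbb E\Big[\langle G^t,P(M^{t+K-1})\rangle+4\|D^t\|_*\Big]\le C(\mathcal R+\nu m^{-4}).\tag{3}
$$
*Suppose the probe basis is constant during steps $t,\dots,t+K-1$. Condition on that basis, on the history before step $t$, and on the indices drawn in these steps. In that basis, the entries of $Z^t$ are then independent. An entry drawn $k_{ij}$ times is a weighted sum of independent copies of $\zeta_{ij}(X^t,\xi)$, whose squared weights sum to*
$$
w_{ij}=\frac{\alpha}{1+\beta}\big(1-\beta^{2k_{ij}}\big)\le\alpha\qquad(0^0:=1).
$$

*Proof.* Write $\|Y\|_{L^2}^2=\mathbb E\|Y\|_F^2$, and let $\Pi_k$ project onto the probe of step $k$. We call
$$
Y^k=Y^{k-1}+\alpha\Pi_k(W^k-Y^{k-1})
$$
the *table fed with* $W^k$. When the index at step $k$ is independent of the basis and of $(Y^{k-1},W^k)$, convexity of the square gives
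$$
\|Y^k\|_{L^2}^2\le\Big(1-\frac\alpha d\Big)\|Y^{k-1}\|_{L^2}^2+\frac\alpha d\|W^k\|_{L^2}^2.\tag{4}
$$
If $W^k$ is centered given the past, the cross term vanishes and the last coefficient improves to $\alpha^2/d$.

*Tracking.* Let $\widetilde\nabla f(X,\xi)$ collect all $d$ finite differences. By Assumptions 1 and 3, it is within $\chi:=\sqrt d(L\tau+\Delta/\tau)$ of $\nabla f(X,\xi)$ in $L^2$.

The momentum is the sum of three tables started at zero. They are fed with the finite-difference error, with $\zeta(X^k,\xi^k)$, and with $G^k$. By (4), the first two have norms at most $\chi$ and $\sqrt\alpha\,\sigma$. The third satisfies
$$
Y^k-G^{k+1}=(I-\alpha\Pi_k)(Y^{k-1}-G^k)+G^k-G^{k+1}.
$$
Its error thus contracts in $L^2$ by a factor $1-\alpha/(2d)$ and grows by at most $L\gamma\sqrt n$ per step. Since $\|G^0\|_F^2\le2L\delta_0$,
$$
\|M^{t-1}-G^t\|_{L^2}\le\sqrt\alpha\,\sigma+\chi+L\gamma\sqrt nK+\Big(1-\frac\alpha{2d}\Big)^t\sqrt{2L\delta_0}.\tag{5}
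$$

*Freezing.* Let $Z^t$ be the table started at zero and fed with $\zeta(X^t,\xi^k)$ for $k=t,\dots,t+K-1$. Each sample enters only one entry, which gives all the claims about $Z^t$.

The remainder $D^t$ is the table started at $M^{t-1}-G^t$ and fed with $\widetilde\nabla f(X^k,\xi^k)-\nabla f(X^t,\xi^k)$. By (4), Assumption 1 and the choice of $K$,
$$
\|D^t\|_{L^2}\le m^{-4}\|M^{t-1}-G^t\|_{L^2}+\chi+L\gamma\sqrt nK.
$$
Now use (5), $\|D^t\|_*\le\sqrt n\|D^t\|_F$ and $(K/T)\sqrt{2nL\delta_0}\le\mathcal R$. The average of $\mathbb E\|D^t\|_*$ over $t<T$ is then at most $C(\mathcal R+\nu m^{-4})$.

*Descent.* For $k=t+K-1$, smoothness gives
$$
f(X^{k+1})\le f(X^k)-\gamma\langle G^t,P(M^k)\rangle+nL\gamma^2K.
$$
It also gives $f(X^{K-1})-f^*\le2\delta_0+nL\gamma^2K^2$. Summing over $t<T$ and using $T\ge K$ proves (3). ∎

### A.2 Proof of Lemma 1

If $ns>\sqrt n\,\sigma$, the claim follows from (2). Assume therefore that $ns\le\sqrt n\,\sigma$.

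We use the leave-one-out resolvent method, as in Silverstein and Bai [1995]. Let $M=H+Z$ have columns $r_j=h_j+z_j$. In resolvent formulas, $t$ denotes an integration variable. Put
$$
u=t^2+\lambda^2,\qquad R_j=\Big(\sum_{k\ne j}r_kr_k^\top+uI\Big)^{-1}.
$$
The identity $x^{-1/2}=\frac2\pi\int_0^\infty(x+t^2)^{-1}dt$ and the Sherman–Morrison formula give
$$
Q_\lambda(M)e_j=\frac2\pi\int_0^\infty\frac{R_jr_j}{1+r_j^\top R_jr_j}\,dt.\tag{6}
$$

Let $\mathbb E_j$ denote expectation over $z_j$. Put $a=h_j^\top R_jh_j$, $\phi=(1+r_j^\top R_jr_j)^{-1}$ and $\sigma_j^2=\mathbb E\|z_j\|^2$. We have $\phi^2\le\phi$ and $\mathbb E_j(h_j^\top R_jz_j)^2\le s^2a/u$. By Cauchy–Schwarz,
$$
\mathbb E_j[\phi\,h_j^\top R_jr_j]\ge a\,\mathbb E_j\phi-\sqrt{a\,\mathbb E_j\phi}\,\frac s{\sqrt u}\ge\frac12a\,\mathbb E_j\phi-\frac{s^2}{2u}.\tag{7}
$$
By Jensen's inequality,
$$
a\,\mathbb E_j\phi\ge\frac a{1+a+\sigma_j^2/u}\ge\frac{t^2}{t^2+\sigma_j^2}\,\frac a{1+a}=\frac{t^2}{t^2+\sigma_j^2}\,h_j^\top(R_j^{-1}+h_jh_j^\top)^{-1}h_j .
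$$

Let $B=(HH^\top+\mathbb EZZ^\top+\lambda^2I)^{1/2}$. Then $\mathbb E[R_j^{-1}+h_jh_j^\top]\preceq B^2+t^2I$. By convexity of matrix inversion, the last quadratic form has mean at least $h_j^\top(B^2+t^2I)^{-1}h_j$. We integrate (7) using
$$
\frac2\pi\int_0^\infty\frac{t^2\,dt}{(t^2+x^2)(t^2+y^2)}=\frac1{x+y}
$$
and obtain
$$
\mathbb E\langle H,Q_\lambda(M)\rangle\ge\frac{\mathcal A}2-\frac{ns^2}{2\lambda},\qquad\mathcal A:=\sum_jh_j^\top(B+\sigma_jI)^{-1}h_j .
$$

It remains to bound $\mathcal A$ from below. Let $p_j$ be the columns of $P(H)$, and let $v_k$ be the at most $n$ left singular vectors of $H$. Then
$$
\sum_jp_j^\top Bp_j=\sum_kv_k^\top Bv_k\le\sum_k(v_k^\top B^2v_k)^{1/2}\le\|H\|_*+\sqrt n\,\sigma+n\lambda .
$$
Also $\sum_j\sigma_j\|p_j\|^2\le\sqrt n\,\sigma$. Applying Cauchy–Schwarz to $\|H\|_*=\sum_jh_j^\top p_j$ gives
$$
\|H\|_*^2\le\mathcal A\,\big(\|H\|_*+2\sqrt n\,\sigma+n\lambda\big).
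$$

Take $H=G/2$ and $\lambda=s$. Lemma 3 now yields the lower bound
$$
\frac{\|G\|_*^2}{2\|G\|_*+8\sqrt n\,\sigma+4ns}-3ns-4\,\mathbb E\|D\|_*,
$$
which implies the claim. ∎

### A.3 Proof of Theorem 1

Put $\psi(x)=x^2/(x+\nu)$ and $b=\nu\min\{1,\sqrt n\,s/\sigma\}$, so that $\nu/\sqrt m\le b\le\nu$. Apply Lemma 1 conditionally in (3), with parameters $\sqrt\alpha\,s$ and $\sqrt\alpha\,\sigma$. Since $\psi$ is convex,
$$
\psi\big(\mathbb E\|\nabla f(X^{N(T)})\|_*\big)\le C(\mathcal R+b).
$$
Finally, $\psi(x)\le y$ implies $x\le y+\sqrt{\nu y}$, and $b\le\sqrt{\nu b}$. ∎

### A.4 Proof of Theorem 2

Let $s_t$ be the largest standard deviation, over $\xi$, of an entry of $U^\top\zeta(X^t,\xi)V$. At a time $t_0$ when the signs are drawn, they are independent of $X^{t_0}$.

For fixed $\zeta$, each entry of $U^\top\zeta V$ is a polynomial of degree two in the signs, with $L^2$ norm at most $2\|\zeta\|_F/\sqrt d$. For $p\ge2$, the $L^p$ norm of such a polynomial is at most $p-1$ times its $L^2$ norm [O'Donnell, 2014, Theorem 9.21]. Minkowski's inequality with $p=2\ell$ gives
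$$
\mathbb Es_{t_0}\le d^{1/p}\,\frac{2p\sigma}{\sqrt d}\le\frac{C\ell\sigma}{\sqrt d}.
$$
Until the next draw, $s_t\le s_{t_0}+L\gamma\sqrt n\,mK$ by Assumption 1.

On a window with constant basis, apply Lemma 1 in that basis, using $P(U^\top MV)=U^\top P(M)V$. The mean additive loss is at most
$$
3n\sqrt\alpha\,\mathbb Es_t\le C\big(\nu\ell/\sqrt m+\mathcal R'\big).
$$
The other windows make up a fraction at most $1/m$ of all $t<T$. On them, (2) gives a mean loss of at most $2\nu$. We conclude as in A.3, with $\mathcal R'$ in place of $\mathcal R$ and $b=\nu\ell/\sqrt m\le C\nu$. ∎

## Appendix B. Proofs for Regular Noise

In B.1 and B.2 we scale so that $s=1$, and set $\lambda=\kappa\ell/\sqrt m$. We first choose $\kappa=\kappa(\rho)$ large, and then $C_0$ large. The range of $\eta$ in Lemma 2 is empty unless $m\ge C_0$, so we may assume that $m$ is large and $\lambda\le1$. For $u\ge\lambda^2$, put
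$$
\omega:=\min\{m,\ m-n+\sqrt{mu}\}\ge\kappa\ell .
$$

### B.1 Technical Lemmas

**Lemma 5.** *Let $z$ be a row or column of $Z$. Fix a vector $h$ and a matrix $0\preceq A\preceq I$, and put $q=(h+z)^\top A(h+z)$. Then*
$$
\mathbb P\big(q<\tfrac\rho4\operatorname{tr}A\big)\le3e^{-c\operatorname{tr}A}.\tag{8}
$$
*Moreover, for some $C_1=C_1(\rho)$, with probability at least $1-m^{-12}$,*
$$
\tfrac\rho4\operatorname{tr}A-C_1\ell\le q\le2\|h\|^2+4\operatorname{tr}A+C_1\ell.\tag{9}
$$

*Proof.* The Hanson–Wright inequality [Rudelson and Vershynin, 2013] states that
$$
\mathbb P\big(|z^\top Az-\mathbb Ez^\top Az|>x\big)\le2\exp\big(-c\min\{x^2/\|A\|_F^2,\ x/\|A\|_{\rm op}\}\big).
$$
Here $\|A\|_F^2\le\operatorname{tr}A$ and $\rho\operatorname{tr}A\le\mathbb Ez^\top Az\le\operatorname{tr}A$. So $z^\top Az\ge\frac\rho2\operatorname{tr}A$ except with probability $2e^{-c\operatorname{tr}A}$.

With $a=h^\top Ah\ge\|Ah\|^2$, the sub-Gaussian tail bound gives
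$$
\mathbb P(a+2h^\top Az<-x)\le e^{-(x+a)^2/(8a)}\le e^{-x/2}.
$$
Taking $x=\frac\rho4\operatorname{tr}A$ proves (8).

The lower bound in (9) is trivial if its left side is negative, and follows from (8) otherwise. For the upper bound, use $q\le2\|h\|^2+2z^\top Az$ and Hanson–Wright with $x=\operatorname{tr}A+C\ell$. ∎

The next lemma is a coarse local law. Much finer laws are known for centered matrices [Alt et al., 2017]. We give a direct proof that allows a shift and every aspect ratio.

**Lemma 6.** *Let $M=H+Z$ be $m\times n$, with $1\le n\le m$ and $\|H\|_F^2\le m$. Fix $u\ge\lambda^2$, and put $A=u(MM^\top+uI)^{-1}$ and $A'=u(M^\top M+uI)^{-1}$. With probability at least $1-m^{-10}$,*
$$
\operatorname{tr}A\ge\frac\omega{12},\qquad\operatorname{tr}A'\le Cn\sqrt{\frac um},\qquad\max_iA_{ii}\le\frac{C\omega}m .
$$

*Proof.* Put $x=\operatorname{tr}A'$ and $y=\operatorname{tr}A=x+m-n$. The Schur complement formula gives
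$$
A'_{jj}=\frac u{u+r_j^\top(uR_j)r_j},
$$
and interlacing gives $y\le\operatorname{tr}(uR_j)\le y+1$. The same statements hold for $A_{ii}$, with rows in place of columns and $x$ in place of $y$.

Apply (9) to all rows and columns, both at $u$ and at $u'=\omega^2/m$. These are at most $4m$ events. On their intersection, at both parameter values,
$$
A'_{jj}\le\frac u{(\rho y/4-C_1\ell)_+},\qquad A_{ii}\le\frac u{(\rho x/4-C_1\ell)_+}.\tag{10}
$$
If $n>m/2$, the average of $\|h_j\|^2$ is at most $2$. Summing the Schur formulas and using Jensen's inequality then gives, again at both values,
$$
x\,(u+4y+C_2\ell)\ge mu/2,\tag{11}
$$
where $C_2$ depends only on $\rho$.

*First claim.* If $n\le m/2$, then $y\ge m/2$. Otherwise, (11) and $x\le y$ show that one of $yu$, $4y^2$ and $C_2\ell y$ is at least $mu/6$. Since $\sqrt{mu}\ge\kappa\ell$, each case gives $y\ge\frac16\min\{m,\sqrt{mu}\}$. Together with $y\ge m-n$, this yields $y\ge\omega/12$.

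*Second claim.* It is trivial for $u\ge m$. For $u<m$, the first claim and (10) give $A'_{jj}\le Cu/\omega\le C\sqrt{u/m}$.

*Third claim.* It is trivial for $\omega\ge m/2$. Otherwise $n>m/2$, $m-n\le\omega$ and $u\le u'\le\omega$. At $u'$, inequality (11) gives $x(4x+6\omega)\ge\omega^2/2$, so $x\ge\omega/20$ there. Since $A_{ii}$ increases with $u$, (10) yields
$$
A_{ii}(u)\le A_{ii}(u')\le Cu'/\omega=C\omega/m.\qquad∎
$$

### B.2 Proof of Lemma 2

We first show that if $\|H\|_F^2\le m$ and $M=H+Z$, then
$$
\mathbb E\langle H,Q_\lambda(M)\rangle\ge\frac{\|H\|_F}{\sqrt m}\Big(c\|H\|_F-C\ell\sqrt{\frac nm}\Big),\qquad\mathbb Ee_\lambda(M)\le\frac{Cn\ell^3}{m^{3/2}}.\tag{12}
$$

*One column.* Fix $j$ and $u$, and drop the index $j$ from $r,h,z$. Put $A=uR_j$, $q=r^\top Ar$ and $a=h^\top Ah$. Let $V\preceq I$ be the diagonal covariance of $z$. The contribution of this column to the integrand, by (6), is
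$$
\frac{h^\top Ar}{u+q}=\int_0^\infty e^{-\mu u}\,h^\top Ar\,e^{-\mu q}\,d\mu .
$$

For a centered scalar $z_i$, Taylor expansion at zero gives
$$
\big|\mathbb Ez_i\varphi(z_i)-\mathbb Ez_i^2\,\mathbb E\varphi'(z_i)\big|\le\tfrac32\,\mathbb E|z_i|^3\sup|\varphi''|.
$$
This is the first step of the cumulant expansion of Khorunzhy et al. [1996]. We apply it to $e^{-\mu q}$ in each coordinate.

Let $q_i$ be the minimum of $q$ over the $i$-th coordinate of $r$. It is the quadratic form in $r$ with matrix $A-Ae_ie_i^\top A/A_{ii}$. This matrix lies between $0$ and $I$ and has trace at least $\operatorname{tr}A-1$. Completing the square shows that $|\partial_i^2e^{-\mu q}|\le2\mu A_{ii}e^{-\mu q_i}$. Therefore
$$
(I+2\mu VA)\,\mathbb E_j[re^{-\mu q}]=h\,\mathbb E_je^{-\mu q}+\epsilon(\mu),\qquad|\epsilon_i(\mu)|\le C\mu A_{ii}\,\mathbb E_je^{-\mu q_i}.
$$

Since $V\preceq A^{-1}$, the matrix $A(I+2\mu VA)^{-1}=(A^{-1}+2\mu V)^{-1}$ lies between $e^{-2\mu}A$ and $I$. By Jensen's inequality, $\mathbb E_je^{-\mu q}\ge e^{-\mu(a+\operatorname{tr}A)}$. Hence
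$$
\mathbb E_j\frac{h^\top Ar}{u+q}\ge\frac a{u+2+a+\operatorname{tr}A}-\|h\|\int_0^\infty e^{-\mu u}\|\epsilon(\mu)\|\,d\mu.\tag{13}
$$

*The main term.* The first term in (13) is nonnegative. For $u\ge m$, its denominator is at most $5u$. Since $\mathbb EMM^\top\preceq2mI$, convexity of inversion then gives $\mathbb Ea\ge\|h\|^2/3$. Integrating over $t\ge\sqrt m$ and summing over the columns contributes at least $c\|H\|_F^2/\sqrt m$.

*The error term.* Apply Lemma 6 to $M$ with column $j$ removed, which changes $\omega$ by at most one. On the event of that lemma, (8) gives $\mathbb E_je^{-\mu q_i}\le e^{-c\mu\omega}+3e^{-c\omega}$. The integral in (13) is then at most
$$
\frac{C\omega}{\sqrt m}\Big(\frac1{(u+\omega)^2}+\frac{e^{-c\omega}}{u^2}\Big)\le\frac C{\sqrt m\,(u+\omega)},
$$
where we used $u\ge1/m$ and $\kappa\ell\le\omega\le m$.

Off that event, the integral is at most $C\sqrt m/u^2$. After multiplication by the probability $m^{-10}$, this obeys the same bound. Finally, $u+\omega\ge(u+\sqrt{mu})/2$ and
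$$
\int_0^\infty\frac{dt}{u+\sqrt{mu}}\le\frac{C\ell}{\sqrt m}.\tag{14}
$$
The total error is thus at most $C(\ell/m)\sum_j\|h_j\|\le C\ell\sqrt n\,\|H\|_F/m$. This proves the first part of (12).

*The smoothing loss.* Lemma 6 and $\operatorname{tr}A'\le n$ give $\mathbb E\operatorname{tr}A'/u\le Cn/(u+\sqrt{mu})$. Since
$$
e_\lambda(M)=\frac{2\lambda^2}\pi\int_0^\infty\frac{\operatorname{tr}A'}u\,dt,
$$
the second part of (12) follows from (14).

*Conclusion.* In our scaling, $C_0\ell^{3/2}\sqrt{n/m}\le\eta\le\sqrt m$. Take $\theta=\min\{1/2,\eta/\|G\|_F\}$ and $H=\theta G$. For large $C_0$, (12) gives $\mathbb Ee_\lambda(M)\le\eta^2/\sqrt m$ and
$$
\mathbb E\langle G,Q_\lambda(M)\rangle\ge\frac{c\|G\|_F}{\sqrt m}\Big(\|H\|_F-\frac\eta2\Big).
$$
If $\|G\|_F\ge2\eta$, then $\|H\|_F=\eta$. Otherwise the right side is at least $-C\eta^2/\sqrt m$. In both cases it is at least $\eta(c\|G\|_F-C\eta)/\sqrt m$. Since $1/\sqrt m=\sqrt n/\sigma$, Lemma 3 finishes the proof. ∎

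### B.3 Proof of Theorem 3

In Lemma 4,
$$
\mathbb E\beta^{2k_{ij}}=\Big(1-\frac{1-\beta^2}d\Big)^K\le(2m)^{-8}.
$$
By Markov's inequality and a union bound, all $w_{ij}$ are at least $\alpha/4$, except on an event of probability at most $m^{-6}$. This event is independent of $G^t$.

Outside it, Lemma 2 applies with parameters $\sqrt\alpha\,\sigma$ and $\rho/4$. On it, (2) loses at most $2\nu$ in conditional mean. Thus (3) gives
$$
\frac{\sqrt n\,\eta}{\sqrt\alpha\,\sigma}\Big(c\,\mathbb E\|\nabla f(X^{N(T)})\|_F-C\eta\Big)\le C(\mathcal R+\nu m^{-4}).
$$
The last term is absorbed because $\sqrt n\,\eta^2/(\sqrt\alpha\,\sigma)\ge\nu/m^2$.

For the floor, take the smallest admissible $\eta$ and use $\|\cdot\|_*\le\sqrt n\|\cdot\|_F$. If no $\eta$ is admissible, then $m$ is bounded in terms of $\rho$, and Theorem 1 suffices. ∎

## Appendix C. Proofs of the Lower Bounds

### C.1 Technical Lemmas

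Let $Y(\xi)$ be a square-integrable random matrix with mean $G\ne0$. Let $\bar M$ be the stationary momentum on the linear loss $\langle Y(\xi),X\rangle$. For first-order Muon, $\bar M=\sum_{k\ge0}\alpha\beta^kY^{(k)}$ with independent copies $Y^{(k)}$. For the JAGUAR methods, the entries of $\bar M$ have the same marginals but are independent.

**Lemma 7.** *Let $\|\cdot\|$ be the nuclear norm for the Muon methods and the entrywise $\ell_1$ norm for SignSGD. Suppose that $\mathbb E\|\bar M+\theta G\|<\mathbb E\|\bar M\|$ for some $\theta>0$. Then there is a convex problem satisfying Assumption 1, with noise $Y-G$, such that for all small $\gamma,\tau$,*
$$
\mathbb P\big(\nabla f(X^t)=G\text{ for all }t\big)\ge1/2 .
$$

*Proof.* First run the method on the linear loss. Its direction $O^t$ does not depend on $\gamma$ or $\tau$, and is a subgradient of the norm at $M^t$. Hence
$$
\theta\langle G,O^t\rangle\le\|M^t+\theta G\|-\|M^t\|.
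$$
Almost surely, $M^t$ approaches the stationary momentum driven by the same draws. By the ergodic theorem, $\sum_{k<t}\langle G,O^k\rangle\to-\infty$. So there is a constant $\Lambda$ that bounds all these sums from above with probability at least $1/2$.

Now take $X^0=0$ and
$$
f(X,\xi)=\varphi(\langle G,X\rangle)+\langle Y(\xi)-G,X\rangle,
$$
where $\varphi$ is convex, smooth and bounded below, with $\varphi'=1$ on $[-1,\infty)$. Suppose $\gamma\Lambda+\tau\|G\|_F\le1$. On the event above, every query lies in the linear region, so the two runs coincide. ∎

We need two further facts.

**A skewed scalar.** This is the rare-event mechanism familiar from counterexamples for SignSGD [Karimireddy et al., 2019]. Let $p=\alpha/256$, let $b$ be Bernoulli$(p)$, and set $y=-1+2b/p$. Then $\mathbb Ey=1$ and $\operatorname{Var}y\le1024/\alpha$.

The stationary average of $y$ is $\bar y=-1+512\,S$, where $S=\sum_k\beta^kb_k$. By subadditivity of the square root,
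$$
\mathbb P(\bar y>-\tfrac12)\le32\,\mathbb E\sqrt S\le\frac{32p}{1-\sqrt\beta}\le\frac14 .
$$
Therefore
$$
\mathbb E|\bar y+\tfrac12|-\mathbb E|\bar y|\le-\tfrac14.\tag{15}
$$

**Nuclear norms.** Let $W$ be an $m\times n$ matrix of independent standard Gaussians or uniform signs, with $m\ge n$. Then $\mathbb E\|W\|_F^2=mn$ and $\mathbb E\operatorname{tr}(W^\top W)^2\le3m^2n$. Hölder's inequality gives
$$
\mathbb E\|W\|_*\ge\frac{(mn)^{3/2}}{(3m^2n)^{1/2}}=n\sqrt{m/3}.\tag{16}
$$

### C.2 Proof of Theorem 4

**Part (a).** We combine a diagonal block that moves uphill with a dense block that moves downhill too slowly to compensate. Put
$$
n_1=\lceil n/2\rceil,\quad n_2=\lfloor n/2\rfloor,\quad m_2=m-n_1\ge\max\{n_2,m/3\},
$$
and let $s'=\min\{s,\sigma/\sqrt{2n}\}$ and $a=s'\sqrt\alpha/32$. Let $J$ be an $m_2\times n_2$ matrix with orthonormal columns, and let $W$ be standard Gaussian of the same size. Take
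$$
Y=\begin{pmatrix}ayI_{n_1}&0\\0&\mu J+\frac\sigma{\sqrt{2d}}W\end{pmatrix}.
$$
Assumption 2 holds. The second block of $\bar M$ is distributed as $\mu J+vW$, where $v^2=\frac{\alpha}{1+\beta}\frac{\sigma^2}{2d}\ge\frac{\alpha\sigma^2}{4d}$.

Let $\Phi(\mu)=\mathbb E\|\mu J+vW\|_*$. This function is even and convex, and it does not depend on $J$. Put $k=\mathbb E\|W\|_*/n_2$, so that $k\ge\sqrt m/3$ by (16).

For an independent copy $W'$ of $W$, rotational invariance gives $\mathbb E[W'\mid P(W')]=kP(W')$. By Jensen's inequality,
$$
\Phi(0)\le\Phi(\mu)\le\mathbb E\big\|\tfrac\mu kW'+vW\big\|_*=kn_2\sqrt{v^2+\mu^2/k^2}\le\Phi(0)+\frac{n_2\mu^2}{2kv}.
$$
Choose $\mu^2=akv/5$. Together with (15), this gives
$$
\mathbb E\|\bar M+G/2\|_*-\mathbb E\|\bar M\|_*\le-\frac{n_1a}4+\frac{9n_2a}{40}<0 .
$$
Lemma 7 applies, and $\|G\|_*\ge n_2\mu\ge c\sqrt\alpha\,n^{3/4}\sqrt{s'\sigma}\ge cF$.

**Part (b).** By (16), there is a sign matrix $\Xi$ with $\|\Xi\|_*\ge n\sqrt{m/3}$. Take $Y=ay\,\Xi$ with $a=s\sqrt\alpha/32$.

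For first-order Muon, $\bar M=a\bar y\,\Xi$. For JAGUAR SignSGD, the entries of $\bar M$ have the same marginals. In both cases (15) verifies the condition of Lemma 7, and $\|G\|_*\ge c\nu$.

For $\beta=0$, $y$ is a fixed bounded variable. After reducing $a$ by an absolute factor, Assumption 4 holds with an absolute $\rho$.

**Part (c).** The idea is that the mean response of the polar factor to one entry departs from linearity by a relative amount $1/m$, and skewed noise can exploit this.

*The response to one entry.* Let $W$ be standard Gaussian with first column $r$. Put $S=WW^\top-rr^\top$ and $R=(S+t^2I)^{-1}$. Formula (6) with $\lambda=0$ and rotational invariance give
$$
\mathbb E[P(W)e_1\mid r]=k(\|r\|^2)\,r,\qquad k(x):=\frac2\pi\,\mathbb E\int_0^\infty\frac{dt}{x+1/R_{11}} .
$$
We have $t^2\le1/R_{11}\le S_{11}+t^2$ and $\mathbb ES_{11}\le n$. Hence $k(x)\le x^{-1/2}$ and, by Jensen's inequality, $-k'(x)\ge\frac12(x+n)^{-3/2}$.

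It follows that $\mathbb E[P(W)_{11}\mid W_{11}=w]=w\,g(w^2)$, where $g(x)=\mathbb Ek(x+\chi^2_{m-1})$. The function $g$ is positive and decreasing, and
$$
g(4)\le Cm^{-1/2},\qquad g(4)-g(9)\ge cm^{-3/2}.
$$

*The noise.* Let $w$ be a standard Gaussian, and put
$$
\mu_1=\mathbb E\big[|w|\mathbf 1_{1\le|w|\le2}\big],\qquad\mu_2=\mathbb E\big[|w|\mathbf 1_{3\le|w|\le4}\big]<\mu_1 .
$$
Redefine $y=\epsilon|w|$, where $\epsilon$ is a random sign. Given $|w|$, its mean is $1$ on $[3,4]$, $-(1-\delta)\mu_2/\mu_1$ on $[1,2]$, and $0$ elsewhere. Then $\mathbb Ey=\delta\mu_2$. For $\delta=c_1/m$ with a small absolute $c_1$,
$$
\mathbb E[y\,g(y^2)]\le\mu_2\big(g(9)-(1-\delta)g(4)\big)\le-c_2m^{-3/2}.
$$

Let $Y_{ij}=\Xi_{ij}y_{ij}$, where the $y_{ij}$ are independent copies of $y$ and $\Xi$ is an independent uniform sign matrix. Unconditionally, $Y$ is standard Gaussian. Therefore
$$
\mathbb E\langle\Xi,P(Y)\rangle=d\,\mathbb E[y\,g(y^2)]\le-c_2\,n/\sqrt m .
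$$

*Fixing the signs.* We always have $|\langle\Xi,P(Y)\rangle|\le n\sqrt m$. The standard net bound gives $\mathbb P(\|\Xi\|_{\rm op}>C\sqrt m)\le c_2/(2m)$ for a large absolute $C$. So we can fix $\Xi$ with $\|\Xi\|_{\rm op}\le C\sqrt m$ and $\mathbb E[\langle\Xi,P(Y)\rangle\mid\Xi]<0$.

For this $\Xi$, we have $G=\delta\mu_2\Xi$, and $\bar M$ has the law of $Y$. The matrix $Y$ has full rank almost surely, so the nuclear norm is differentiable at $Y$ with gradient $P(Y)$. By dominated convergence, the condition of Lemma 7 holds for small $\theta$.

Assumption 4 holds with absolute constants $s$ and $\rho$. Since $\|\Xi\|_*\ge d/\|\Xi\|_{\rm op}$, we obtain $\|G\|_*\ge cn/\sqrt m\ge c\nu/m$. Rescaling $Y$ gives any prescribed $\sigma$. ∎
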